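\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\cG}{\overline{\Gamma}}

\title{\bf One Reversal Suffices: Total Turning and Motion Range Prediction for Local Feedback Control of Driftless Nonholonomic Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile robot that parks among obstacles should turn little and use a predictable amount of space.
Such guarantees are known for special models such as the unicycle, whereas stabilizers for general nonholonomic robots rely on oscillations or leave the turning effort unquantified.
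In this paper, we consider any smooth, driftless, bracket-generating robot with independent inputs and fewer inputs than states.
For every goal configuration and every $\varepsilon>0$, we construct a discontinuous time-invariant feedback, on a neighborhood of the goal, whose trajectories consist of at most two nearly straight legs joined by one reversal.
Their total turning in configuration space is at most $\pi+\varepsilon$, their length is within an $\varepsilon$-dependent constant factor of the shortest, and they converge exponentially.
The feedback has a continuous, positively inclusive motion prediction whose radius is of optimal order.
We show that $\pi$ cannot be lowered, and that bounded total turning rules out Lipschitz, radially decaying predictions of the full configuration.
We also prove that every Lipschitz time-periodic stabilizer has unbounded total turning near the goal.
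Finally, we extend the feedback, with a larger uniform turning bound, to any compact subset of a connected free space.
\end{abstract}

\section{Introduction}

Cars, articulated vehicles and rolling robots cannot move directly in every direction of their configuration space.
Even a small correction of their pose may take a back-and-forth maneuver.
Near people and obstacles, it matters how often the robot changes direction and how much room it needs.

In this paper, we determine how much turning feedback stabilization requires near the goal.
For smooth, driftless, bracket-generating robots with independent inputs, the answer does not depend on the number of states or on the depth of the Lie brackets needed for controllability.
It is the angle $\pi$ of a single reversal.
We approach this value with a discontinuous time-invariant feedback whose travel distance and predicted motion range are of optimal order.

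\subsection{Motivation and Relevant Literature}

Tarshahani, \.I\c{s}leyen and Arslan \cite{source} compute the total turning of a unicycle position controller in closed form.
They use it to enclose the future motion in a triangle, and obtain a Lipschitz motion prediction that shrinks along the motion.
Related convex bounds exist for unicycle pose control \cite{dual} and for linear companion systems \cite{vandermonde}.
These results rest on planar geometry or linearity.
They raise the question of whether bounded turning and a predictable motion range are available to nonholonomic robots in general.

Continuous time-invariant feedback cannot stabilize such a robot \cite{brockett}.
Time-periodic feedback can \cite{coron92}, and explicit designs generate the missing directions by oscillation \cite{mps,ghz}.
Discontinuous time-invariant stabilizers also exist in general \cite{clss,patchy}.
They can be made smooth off a repulsive set when no singular path is minimizing \cite{rt}.
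To our knowledge, none of these general methods comes with a bound on the total turning, or on the number of reversals, that is uniform near the goal.
Nonoscillatory feedback is known for special structures, notably chained systems \cite{astolfi,marchand} and the kinematic bicycle \cite{bicycle}.
Flat multibody robots admit open-loop local steering with one cusp \cite{lamiraux}.
Our results require neither a chained form nor flatness, and they allow singular paths.

We use several earlier ideas.
Moving out and back along a path with a controllable linearization is Coron's return method \cite{coron92,coron95}; see also Sontag's generic loops \cite{sontag}.
Our reversal point is defined implicitly by a control energy, like Korobov's controllability function \cite{korobov}.
Ordering invariant regions by priority comes from patchy feedback \cite{patchy} and sequential composition \cite{burridge}.

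The difficulty is to obtain small turning and short paths together, without a clock or memory.
Straight motions can be rigid \cite{bryant}, so the robot may have to bend its path in order to control all coordinates.
A short maneuver must bend at the scale of the initial distance to the goal.
But a feedback that bends again at each smaller scale accumulates infinite turning.
We resolve this with a family of disjoint funnels, one for each scale, each of which runs all the way to the goal.

\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:control} states our standing assumptions and constructs a single-scale and a multiscale controller near the goal.
Section~\ref{sec:main} contains the main results.
The multiscale controller has at most one reversal, total turning at most $\pi+\varepsilon$, and length of optimal order (Theorem~\ref{thm:main}).
Both controllers have continuous, convex, positively inclusive motion predictions, and the prediction of the single-scale controller is asymptotically exact (Theorem~\ref{thm:prediction}).
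We then prove lower bounds for all admissible paths (Theorem~\ref{thm:lower}) and for all Lipschitz time-periodic stabilizers (Theorem~\ref{thm:periodic}).
Section~\ref{sec:safe} extends the feedback around obstacles, and Section~\ref{sec:end} concludes.
All proofs are in the appendix.

\section{Nonholonomic Dynamics \& Control}\label{sec:control}

In this section, we describe the robot model, build a funnel from which the robot can back into the goal, and define the feedback laws.

\subsection{Kinematic Nonholonomic Robot Model}

Consider a robot whose configuration $x$ lies in a connected open free space $\F\subseteq\R^n$ and obeys
\begin{equation}\label{eq:robot}
\dot x=\sum_{i=1}^m u_i f_i(x),\qquad 2\le m<n .
\end{equation}
Throughout the paper, the $f_i$ are $C^\infty$ and pointwise linearly independent.
They are also \emph{bracket generating}: together with their iterated Lie brackets, they span $\R^n$ at every point.
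We write $\Delta(x)=\mathrm{span}\{f_1(x),\dots,f_m(x)\}$.
We place the goal at $0\in\F$ and fix any unit \emph{heading} $h\in\Delta(0)$.

A path is \emph{admissible} if it is absolutely continuous with velocity in $\Delta$.
We specify a feedback by its closed-loop vector field, which takes values in $\Delta$ and so determines $u$.
Its \emph{trajectories} are all absolutely continuous curves that satisfy the closed-loop equation almost everywhere.

For a path that ends at or converges to the goal, let $L$ be its Euclidean length and $R=\sup_t|x(t)|$ its \emph{motion range}.
Its \emph{total turning} $\Theta$ is the supremum, over inscribed polygons, of the sum of the exterior angles.
When finite, this is the angular variation of the unit tangent \cite{sullivan}, so a cusp contributes $\pi$.
Note that $\Theta$ is measured in configuration space.
For a unicycle, the body rotation studied in \cite{source} is at most $L$.
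We denote by $d(x)$ the infimum of $L$ over admissible paths in $\F$ from $x$ to the goal.

We use privileged coordinates $\xi=(\xi_1,\dots,\xi_n)$ centered at the goal \cite{bellaiche,jean}.
They have integer weights $\nu_i$, with $\nu_i=1$ for $i\le m$.
For $i>m$, we have $\nu_i\ge2$ and $\mathrm{d}\xi_i$ vanishes on $\Delta(0)$.
With the dilations $D_\lambda\xi=(\lambda^{\nu_i}\xi_i)_i$, they have the following standard properties.
\begin{enumerate}[(P1)]
\item Near the goal, $d\asymp\sum_i|\xi_i|^{1/\nu_i}$, where $\asymp$ means equality up to constant factors.
\item For a smooth frame $g_1,\dots,g_m$ of $\Delta$, the rescaled fields $g_i^\lambda=\lambda(D_{1/\lambda})_*g_i$ extend smoothly to $\lambda=0$.
The limits $g_i^0$ are bracket generating, and their $j$th components are polynomials of weighted degree $\nu_j-1$.
\end{enumerate}
After a linear change of $\xi_1,\dots,\xi_m$, we have $h=\partial/\partial\xi_1$ at the goal.
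We take the local frame of $\Delta$ with $\mathrm{d}\xi_j(g_i)=\delta_{ij}$ for $i,j\le m$, so that $g_1(0)=h$.
For a \emph{steering} value $w\in\R^{m-1}$, put
\[
g_w=g_1+\sum_{j=1}^{m-1}w_jg_{j+1}.
\]
In the coordinates $(s,y)=D_{1/\lambda}\xi\in\R\times\R^{n-1}$ at scale $\lambda$, motion along $\pm g_w$ satisfies
\begin{equation}\label{eq:scaled}
y'=A^\lambda(s,y)+B^\lambda(s,y)\,w,\qquad y_1'=w_1,
\end{equation}
where a prime denotes $\mathrm{d}/\mathrm{d}s$.
On any given bounded set, the coefficients are smooth in $(\lambda,s,y)$ for small $\lambda\ge0$.

\subsection{Reference Steering and the Reversing Funnel}

Let $\bar w(s)$ be a reference steering, with $\bar w(s)=0$ for $s\le0$.
Let $\Phi^\lambda(s,\eta)$ solve \eqref{eq:scaled} with $w=\bar w$ and $\Phi^\lambda(0,\eta)=\eta$.
We replace $y$ by the \emph{offset} $\eta$, defined by $y=\Phi^\lambda(s,\eta)$.
Under the steering $w=\bar w+z$, the offset obeys
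\begin{equation}\label{eq:offset}
\eta'=G(s,\eta)\,z,\qquad G=(\partial_\eta\Phi^\lambda)^{-1}B^\lambda(s,\Phi^\lambda).
\end{equation}
An arbitrarily small bend makes every offset direction controllable.

\begin{lemma}\label{lem:steering}
\emph{(Reference Steering)}
For every $\theta>0$ there is a polynomial $\bar w$ on $[0,1]$, with $\bar w(0)=0$ and $|\bar w'-(\theta,0,\dots,0)|\le\theta/2$, that has the following property.
For some integer $J\ge0$ and some $r_*,\lambda_*>0$,
\begin{equation}\label{eq:rank}
\mathrm{rank}\,[\,G,\ \partial_sG,\ \dots,\ \partial_s^JG\,](s,\eta)=n-1
\qquad \forall\, s\in[0,1],\ |\eta|\le r_*,\ \lambda\in[0,\lambda_*].
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:steering}.\end{proof}

For a width parameter $\delta>0$, set $\mu(s)=\delta^2s^{6J+5}$ and $b(s)=\int_0^s\mu$.
We correct the offset along the \emph{extremals} of the Hamiltonian $H=\frac12\mu(s)|G(s,\eta)^\T p|^2$ that issue from the goal:
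\begin{equation}\label{eq:extremal}
\eta'=\partial_pH,\qquad p'=-\partial_\eta H,\qquad \eta(0)=0,\qquad p(0)=q\in\R^{n-1}.
\end{equation}
Their steering correction is $z=\mu G^\T p$, and their energy is $E=\int_0^s|z|^2/\mu$.

\begin{lemma}\label{lem:funnel}
\emph{(Reversing Funnel)}
There are $c_1,c,C>0$ such that the following hold for all small $\delta$ and all $\lambda\in[0,\lambda_*]$.
\begin{enumerate}[(i)]
\item The map $(s,q)\mapsto(s,\eta)$ is a diffeomorphism from $\Omega=\{0<s\le1,\ b(s)|q|<c_1s^{2J}\}$ onto its image.
There, $E$ and $z$ are smooth functions of $(s,\eta)$.
The funnel $\Gamma=\{E<1,\ s<1\}$ is open, and the closed funnel $\cG=\{E\le1\}$ becomes compact when $(0,0)$ is added.
\item The extremal through a point of $\cG$, followed toward $s=0$, enters $\Gamma$ at once and stays in it.
Along it, $|\eta|\le C\delta s^3$, $|z|\le C\delta s^2$ and $|z'|\le C\delta s$.
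\item There is a continuous function $\rho:\R^{n-1}\to[0,1]$ such that, for $0<s<1$,
\[
(s,\eta)\in\Gamma\iff\rho(\eta)<s,\qquad (s,\eta)\in\cG\iff\rho(\eta)\le s .
\]
Moreover, $\rho(\eta)<s$ whenever $|\eta|<c\delta s^{5J+3}$.
\item If $s\ge1/4$ and $E(s,\eta)=1$, then $|\eta|\ge c\delta$ and $\nabla_\eta E\cdot\eta\ge c|\nabla_\eta E||\eta|>0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:funnel}.\end{proof}

A robot that follows the reference steering keeps its offset $\eta$, and so meets the funnel at $s=\rho(\eta)$.
Evaluating $z$ there amounts to solving $n-1$ equations for $q$.
When $G$ does not depend on $\eta$, as for chained systems, these equations are linear.

\subsection{One-Reversal Feedback Control}

At scale $\lambda$, define the forward field, the backward field and the level function by
\[
X=g_{\bar w(s)},\qquad Y=-g_{\bar w(s)+z(s,\eta)},\qquad \sigma=\max(|s|,\rho(\eta)).
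\]
We set $\sigma=1$ outside the tube $\{|s|<1,\ \rho<1\}$, which keeps $\sigma$ continuous.
We regard all these objects, and $\Gamma$, as living in $\F$.
The \emph{single-scale controller}, on the neighborhood $\{\sigma<1\}$ of the goal, is
\begin{equation}\label{eq:single}
\dot x=\lambda\sigma(x)\begin{cases}Y(x),&x\in\Gamma,\\ X(x),&\text{otherwise.}\end{cases}
\end{equation}

To obtain short paths, we use the scales $\lambda_k=\lambda_0\beta^k$ for $k\ge0$, with a ratio $0<\beta<1$.
An index $k$ refers to scale $\lambda_k$; for example, $s_k=\xi_1/\lambda_k$.
Let $\chi$ equal $0$ on $[0,\frac14]$ and $1$ on $[\frac13,1]$, and be affine in between.
Define
\[
P_k=\Bigl\{\sigma_k<\min\bigl(1,\tfrac{1+s_k}{2}\bigr)\Bigr\},\qquad
k(x)=\max\{k: x\in P_k\},\qquad
V=\sum_{k\ge0}\lambda_k\,\chi(\sigma_k).
\]
The \emph{multiscale controller}, on the neighborhood $P_0$ of the goal, vanishes at the goal and is otherwise
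\begin{equation}\label{eq:multi}
\dot x=V(x)\begin{cases}Y_j(x),&x\in\Gamma_j\text{ for some }j,\\ X_{k(x)}(x),&\text{otherwise.}\end{cases}
\end{equation}
We always choose the parameters in this order: first $\theta$, then $\delta$, and last $\beta$ and $\lambda_0$ (or $\lambda$).
\emph{Small parameters} means that each is sufficiently small given the preceding ones.

\begin{lemma}\label{lem:scales}
\emph{(Nested Scales)}
For small parameters, the funnels $\Gamma_k$ are pairwise disjoint, $\Gamma_k\subseteq P_k$, and
\begin{equation}\label{eq:nested}
P_{k+1}\subseteq\{\sigma_k<\tfrac14\}\subseteq\{\sigma_k<\tfrac13\}\subseteq P_k .
\end{equation}
The function $V$ is continuous, and $V(x)\asymp\lambda_{k(x)}\asymp d(x)$ on $P_0\setminus\{0\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:scales}.\end{proof}

\section{Total Turning and Motion Prediction}\label{sec:main}

In this section, we bound the turning, travel and range of the closed-loop motion, and we show in what sense these bounds are optimal.
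Constants may depend on the robot, the goal, the heading and the parameters, but not on the initial state.

\subsection{Total Turning Effort}

We say that a trajectory has \emph{one reversal with tolerance $\varepsilon$} if it consists of a forward leg followed by a backward leg, either of which may be absent, with two properties.
Each leg has total turning at most $\varepsilon/2$.
The direction of motion is within an angle $\varepsilon$ of $h$ on the forward leg, and of $-h$ on the backward leg.
Such a trajectory has $\Theta\le\pi+\varepsilon$.

\begin{proposition}\label{prop:single}
\emph{(Single-Scale Turning Effort)}
For small parameters, the controller \eqref{eq:single} has a unique trajectory from each $x_0\in\{\sigma<1\}$.
It has one reversal with tolerance $CR$, and $R\asymp\sigma(x_0)$.
Moreover,
\[
\Theta\le\pi+CR,\qquad |x(t)|\le Ce^{-t/3}|x_0|^{1/(5J+3)}\quad\forall t\ge0 .
\]
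\end{proposition}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

The single-scale maneuver can be much longer than the shortest path.
Our main result removes this loss, at the price of a fixed but arbitrarily small amount of turning.

\begin{theorem}\label{thm:main}
\emph{(One Reversal with Travel of Optimal Order)}
Under the standing assumptions on \eqref{eq:robot}, fix any goal, heading and $\varepsilon>0$.
For small parameters, the time-invariant controller \eqref{eq:multi} has a trajectory on $[0,\infty)$ from each $x_0\in P_0$.
Every trajectory stays in $P_0$, has one reversal with tolerance $\varepsilon$, and satisfies
\[
\Theta\le\pi+\varepsilon,\qquad L\le C\,d(x_0),\qquad d(x(t))\le Ce^{-ct}d(x_0)\quad\forall t\ge0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Only velocities in a narrow double cone around $h$ are used.
Hence the theorem also applies to robots with steering limits, provided that these limits allow all directions of $\Delta$ near $\pm h$.

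\subsection{Motion Range Prediction}

The following properties are those of \cite{source}, stated for the full configuration.

\begin{definition}
\emph{(Feedback Motion Prediction)}
A motion prediction assigns to each state $x$ a compact set $\M(x)$ that contains every trajectory from $x$.
It is \emph{positively inclusive} if $\M(x(t'))\subseteq\M(x(t))$ for $t'\ge t$ along every trajectory.
It is \emph{radially decaying} if the radius of $\M(x(t))$ about the goal tends to zero.
Continuity refers to the Hausdorff distance.
\end{definition}

For a constant $\kappa>0$, we define a capsule for the single-scale controller and a ball for the multiscale controller:
\begin{align*}
\M_{\mathrm C}(x)&=\{\lambda ah:\ \min(s,0)\le a\le\max(s,\rho(\eta))\}+\ball(0,\kappa\sigma(x)^2),\\
\M_{\ball}(x)&=\ball(0,\kappa V(x)).
\end{align*}

\begin{theorem}\label{thm:prediction}
\emph{(Capsule-Shaped \& Ball-Shaped Motion Predictions)}
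For small parameters and large $\kappa$, the sets $\M_{\mathrm C}$ and $\M_{\ball}$ are motion predictions for \eqref{eq:single} and \eqref{eq:multi}, respectively, on their domains.
Both are convex, continuous, positively inclusive and radially decaying.
For every trajectory from $x$, with motion range $R$:
\begin{enumerate}[(i)]
\item the Hausdorff distance between $\M_{\mathrm C}(x)$ and the trajectory of \eqref{eq:single} is at most $CR^2$;
\item the radius of $\M_{\ball}(x)$ satisfies $\kappa V(x)\asymp d(x)\asymp R$ under \eqref{eq:multi}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:prediction}.\end{proof}

Thus the relative error of the capsule tends to zero as the initial state approaches the goal.

\subsection{Limits on Total Turning and Motion Range}

We call a state $x\ne0$ \emph{lateral} if it is orthogonal to $\Delta(0)$.
Such states exist arbitrarily near the goal, since $m<n$.

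\begin{theorem}\label{thm:lower}
\emph{(Turning and Range Lower Bounds)}
Consider admissible paths of sufficiently small range from lateral states $x$ to the goal.
\begin{enumerate}[(i)]
\item Every such path has $\Theta\ge\pi-CR$.
\item Every such path has $(1+\Theta)R\ge L\ge d(x)\ge c|x|^{1/2}$.
The first two inequalities hold for all initial states.
\item Along any sequence of such paths with $x\to0$ and $\Theta\to\pi$, one has $L/d(x)\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Lyapunov stability means that $R\to0$ as $x\to0$.
So, by (i), no stabilizer of any kind can replace $\pi$ in Theorem~\ref{thm:main} by a smaller number.
By (iii), no controller combines the bound $\Theta\le\pi+o(1)$ of Proposition~\ref{prop:single} with the length bound of Theorem~\ref{thm:main}.

By (ii), if a stabilizer has bounded total turning, then every motion prediction for it has radius at least $c\,d(x)$.
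Hence $\M_{\ball}$ has the optimal order.
A radially decaying prediction equals $\{0\}$ at the goal, while its radius at lateral states is at least $c|x|^{1/2}$.
It therefore cannot be Lipschitz.
The Lipschitz property proved in \cite{source} for the position alone does not extend to the full configuration.

Our last lower bound shows that the oscillations of smooth time-periodic stabilizers cannot be removed by better design.

\begin{theorem}\label{thm:periodic}
\emph{(Unbounded Turning of Lipschitz Periodic Feedback)}
Let $u(t,x)$ be continuous, periodic in $t$, and Lipschitz in $x$ near the goal, uniformly in $t$.
Suppose that it makes the goal an asymptotically stable equilibrium of \eqref{eq:robot}.
Then there is $c>0$ such that, for every small $r>0$, some trajectory with $|x(0)|=r$ has $\Theta\ge c\log(1/r)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:periodic}.\end{proof}

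\section{Safe Control around Obstacles}\label{sec:safe}

In this section, we use the multiscale controller as the final stage of a safe navigation policy.
Patchy feedback \cite{patchy} reaches a neighborhood of the goal with finitely many switches.
Theorem~\ref{thm:main} completes the motion with a bounded amount of further turning.

\begin{proposition}\label{prop:safe}
\emph{(Safe Stabilization with Bounded Turning)}
For every compact $K\subset\F$, the controller \eqref{eq:multi} extends to a time-invariant feedback on an open set $U$ with $K\subset U\subseteq\F$.
A trajectory exists from each $x_0\in U$.
Every trajectory stays in $U$, converges to the goal, and satisfies $\Theta\le C_K$ and $L\le C_K\,d(x_0)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:safe}.\end{proof}

Here $C_K$ depends on $K$ and on the obstacles.
The bound $\pi+\varepsilon$ and the prediction $\M_{\ball}$ apply once the robot enters $P_0$.

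\section{Conclusions}\label{sec:end}

In this paper, we show that a smooth, driftless, bracket-generating robot with independent inputs can be parked from all nearby configurations by time-invariant feedback with one reversal.
The total turning exceeds the unavoidable angle $\pi$ by an arbitrarily small amount, while the travel distance and the predicted motion range have optimal order.
In contrast, Lipschitz time-periodic feedback always has unbounded total turning near the goal.

Our feedback is discontinuous, its constants can be large, and we make no claim about measurement noise or moving goals.
A natural next step is a version that is uniform in the goal, for use with path-following governors.
It also remains to find the best length factor for a given $\varepsilon$, and to decide whether the logarithmic rate in Theorem~\ref{thm:periodic} is attained.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:steering}}\label{app:steering}

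\begin{proof}
First let $\lambda=0$.
By (P2), each component of the right side of \eqref{eq:scaled} is a polynomial in coordinates of smaller weight.
So the system is solved globally by successive integration.
For a steering $w\in L^1[0,1]$, define $G_w$ as in \eqref{eq:offset} with $w$ as the reference, and put
\[
Q(w)=\det\int_0^1G_w(s,0)G_w(s,0)^\T\,\mathrm{d}s .
\]
This function is continuous on $L^1$.

The family $\{g_w^0:w\in\R^{m-1}\}$ is bracket generating.
By Krener's accessibility argument \cite{krener}, there are constant steering values $w^1,\dots,w^n$ and positive durations at which the endpoint of the concatenated motion from $0$, as a function of the durations, has rank $n$.
The $s$-coordinate of this endpoint is the total duration, which we normalize to $1$ by a dilation.
Hence the derivatives of $y(1)$ with respect to the $n-1$ switching times $t_i$ span $\R^{n-1}$.
These derivatives are $\partial_\eta\Phi^0(1,0)\,G_w(t_i,0)(w^i-w^{i+1})$.
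Since $G_w(\cdot,0)$ is continuous, $Q(w)\ne0$ for this steering.

Polynomials vanishing at $0$ are dense in $L^1[0,1]$.
So, for some $N\ge1$, $Q$ is not identically zero on the space of such polynomials of degree at most $N$.
On this space, $\Phi^0$ and its inverse are polynomial in all arguments and in the coefficients of $w$.
Thus $Q$ is a nonzero polynomial there, and $\{Q\ne0\}$ is dense.
Choose $\bar w$ in this set close to $(\theta s,0,\dots,0)$.

Let $J$ be the degree of the polynomial matrix $G(s,0)$.
If $p^\T\partial_s^iG(s,0)=0$ for all $i\le J$ at one value of $s$, then $p^\T G(\cdot,0)\equiv0$, and $Q(\bar w)\ne0$ gives $p=0$.
This proves \eqref{eq:rank} for $\eta=0$ and $\lambda=0$.
Continuity and compactness of $[0,1]$ give $r_*$ and $\lambda_*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:funnel}}\label{app:funnel}

\begin{proof}
All constants in this proof are independent of $\delta$ and $\lambda$.

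\emph{Gramian.}
Let $W(s)=\int_0^s\mu(t)G(t,0)G(t,0)^\T\mathrm{d}t$.
Then
\begin{equation}\label{eq:gram}
c\,b(s)s^{2J}I\preceq W(s)\preceq C\,b(s)I\qquad(0<s\le1).
\end{equation}
The upper bound is clear.
For a unit vector $p$, \eqref{eq:rank} shows that $G(t,0)^\T p$ is a polynomial of degree at most $J$ with some coefficient of norm at least $c$, plus $O(t^{J+1})$.
Substitute $t=sv$.
Since all norms on these polynomials are equivalent, the norm of $G(sv,0)^\T p$ in $L^2([0,1],v^{6J+5}\mathrm{d}v)$ is at least $cs^J-Cs^{J+1}$.
This gives the lower bound for small $s$.
Monotonicity of $W$ gives it for the remaining $s$.

\emph{Extremals.}
Let $q\ne0$.
In the variables $(\eta,p/|q|)$, the right side of \eqref{eq:extremal} is $\mu(s)|q|$ times a vector field that is bounded in $C^2$ on $\{|\eta|\le r_*,\ |p|\le2|q|\}$.
If $b(s)|q|$ is small, Gronwall's inequality shows that the solution exists on $[0,s]$.
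It also shows that these variables, and their derivative with respect to the initial condition, change by $O(b|q|)$.
Inserting this into the integral equations for $\partial_q\eta$ and $E$ gives
\begin{equation}\label{eq:est}
|\eta|\le Cb|q|,\quad |p-q|\le Cb|q|^2,\quad \|\partial_q\eta-W\|\le Cb^2|q|,\quad |E-q^\T Wq|\le Cb^2|q|^3 .
\end{equation}
These bounds extend to $q=0$ by continuity.
By \eqref{eq:gram}, we can choose $c_1$ so that on $\Omega$
\begin{equation}\label{eq:half}
|p-q|\le\tfrac12|q|,\qquad \|\partial_q\eta-W\|\le\tfrac12\|W^{-1}\|^{-1},\qquad \tfrac12q^\T Wq\le E\le2q^\T Wq .
\end{equation}
For fixed $s$, the map $q\mapsto\eta$ is therefore strongly monotone on a ball, with modulus $c\,b\,s^{2J}$.
So it is a diffeomorphism onto its image.

\emph{Parts (i) and (ii).}
If $(s,q)\in\Omega$ and $E\le1$, then \eqref{eq:gram} and \eqref{eq:half} give
\begin{equation}\label{eq:qbound}
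b|q|\le Cb^{1/2}s^{-J}\le C\delta s^{2J+3}.
\end{equation}
For small $\delta$ this is at most $\frac12c_1s^{2J}$.
Hence $\cG\cap\{s\ge s_0\}$ is compact for each $s_0>0$.
Since $\mu\asymp b/s$ and $\mu'\asymp b/s^2$, the bounds on $\eta$, $z$ and $z'$ follow from \eqref{eq:extremal}, \eqref{eq:est} and \eqref{eq:qbound}.
This proves (i).

We claim that if $z$ vanishes on an interval along an extremal in $\Omega$, then $q=0$.
Indeed, $\eta$ and $p$ are then constant on that interval, and $G(s,\eta)^\T p=0$ there.
So $p=0$ by \eqref{eq:rank}, and $q=0$ by \eqref{eq:half}.
Thus $E$ is strictly increasing in $s$ along each extremal with $q\ne0$.
As $b(s)/s^{2J}$ is increasing, an extremal stays in $\Omega$ when $s$ decreases.
This proves (ii).

\emph{Part (iii).}
All extremals issue from one point, and their action is $\int(p\cdot\eta'-H)=E/2$.
The first variation formula gives
\begin{equation}\label{eq:hj}
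\nabla_\eta E=2p,\qquad \partial_sE=-2H=-|z|^2/\mu .
\end{equation}
Let $(s_1,\eta)\in\cG$, and increase $s$ with $\eta$ fixed.
By \eqref{eq:hj} and the compactness just proved, $(s,\eta)$ stays in $\cG$ up to $s=1$.
Suppose that $E(s,\eta)=1$ on an interval.
Then $z(s,\eta)=0$ there, so the constant $\eta$ solves $\eta'=Gz(s,\eta)$ and is a piece of an extremal.
The claim gives $q=0$ and $E=0$, a contradiction.
Hence $(s,\eta)\in\Gamma$ for all $s_1<s<1$.

Define $\rho(\eta)=\inf\{s:(s,\eta)\in\cG\}$, with $\rho=1$ if this set is empty.
The two equivalences follow from the preceding paragraph and (i).
They show that the sets $\{\rho<s\}$ are open and the sets $\{\rho\le s\}$ are closed, so $\rho$ is continuous.
For small $c$, the ball $|q|\le cb^{-1/2}$ lies in $\Omega$ and has $E<1$.
By strong monotonicity, its image contains a ball about $0$ of radius $c\,b^{1/2}s^{2J}\asymp\delta s^{5J+3}$.

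\emph{Part (iv).}
Here the eigenvalues of $W$ are of order $\delta^2$, and $|q|\asymp1/\delta$.
By \eqref{eq:est}, $\eta=Wq+O(\delta^2)$ and $p=q+O(1)$.
So $p\cdot\eta=q^\T Wq+O(\delta)\ge\frac14$, while $|p|\le C/\delta$ and $|\eta|\le C\delta$.
Now apply \eqref{eq:hj}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

\begin{proof}
We have $y_1=\eta_1+\int_0^s\bar w_1$, and for $s\ge0$ the integral lies between $\theta s^2/4$ and $3\theta s^2/4$.
On the funnel, $|\eta|\le C\delta s^3$.
So, for small $\delta$,
\[
\frac{\theta}{5\lambda_k}<\frac{\xi_2}{\xi_1^2}<\frac{\theta}{\lambda_k}\qquad\text{on }\Gamma_k .
\]
The funnels are therefore disjoint if $\beta\le1/5$.

On $\Gamma_k$ we have $\sigma_k=s_k<1$, so $\Gamma_k\subseteq P_k$.
If $\sigma_k<\frac13$, then $s_k>-\frac13$, which gives the last inclusion in \eqref{eq:nested}.
In coordinates at its own scale, each $P_k$ lies in a bounded set independent of $k$.
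By Lemma~\ref{lem:funnel}(iii), each $\{\sigma_k<\frac14\}$ contains, in the same coordinates, a neighborhood of $0$ independent of $k$.
This gives the first inclusion for small $\beta$.
With (P1), it also gives $c\lambda_{k(x)+1}\le d(x)\le C\lambda_{k(x)}$.

The series for $V$ converges uniformly.
By \eqref{eq:nested}, its terms vanish for $k<k(x)$ and equal $\lambda_k$ for $k>k(x)$.
Hence $V(x)\asymp\lambda_{k(x)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:single}}\label{app:single}

\begin{proof}
A trajectory in the open set $\Gamma$ follows an extremal with $\dot s=-s$, and stays in $\Gamma$.
Before entering $\Gamma$, it follows $X$, so $\eta$ is constant and $\dot s=\sigma$.
If $\eta=0$ and $s<0$, it converges to the goal without reversing.
If $\eta\ne0$, then $\rho(\eta)>0$, and by Lemma~\ref{lem:funnel}(iii) the forward motion ends exactly at $s=\rho(\eta)$.
It has a unique continuation along $Y$, which is smooth near that point and enters $\Gamma$ at once.
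In all cases $\sigma$ is nonincreasing, so no trajectory leaves the goal.
This proves existence and uniqueness.

The closure of the set of future values of $s$ is thus
\begin{equation}\label{eq:interval}
I(x)=[\min(s,0),\ \max(s,\rho(\eta))].
\end{equation}
By Lemma~\ref{lem:funnel}, $|\eta|\le C\sigma^3$.
Also $\Phi^\lambda(s,0)=O(s^2)$, because $A^\lambda(0,0)=0$ and $\bar w(s)=O(s)$.
Since $\partial x/\partial\xi_1=h$ at the goal, we obtain
\begin{equation}\label{eq:thin}
|x-\lambda sh|\le C\sigma(x)^2 .
\end{equation}
We have $|s|\le C|x|$ and $\max_{a\in I(x)}|a|=\sigma(x)$, so $R\asymp\sigma(x_0)$.

The remaining variation $\Lambda$ of $s$ equals $2\rho-s$ on the forward leg and $s$ on the backward leg.
So $\sigma\le\Lambda\le3\sigma$ and $\dot\Lambda=-\sigma\le-\Lambda/3$.
Lemma~\ref{lem:funnel}(iii) gives $\sigma(x_0)\le C|x_0|^{1/(5J+3)}$, and the convergence estimate follows.

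Finally, consider a smooth arc along $\pm g_w$, with $x$ and $w$ small.
There is a constant $C_0$, depending only on the frame, such that
\begin{equation}\label{eq:turn}
|g_w(x)-h|\le C_0(|x|+|w|),\qquad \Theta(\text{arc})\le C_0(\operatorname{Var}\xi_1+\operatorname{Var}w).
\end{equation}
The second bound follows by differentiating $g_w(x)$ with respect to $\xi_1$.
For small $\delta$, Lemmas~\ref{lem:steering} and \ref{lem:funnel} give $|w|\le2\theta|s|$ and $|w'|\le2\theta$ on both legs.
So the tolerance is $O(\sigma(x_0))=O(R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Along a trajectory, $|\dot d|\le|\dot x|\le Cd$ almost everywhere, by Lemma~\ref{lem:scales}.
So trajectories neither leave the goal nor reach it in finite time.
Let $x_0\ne0$.

\emph{Backward leg.}
The funnels are open and disjoint, and $\Gamma_j$ is invariant under $Y_j$.
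Once a trajectory enters a funnel, it follows one extremal of that funnel forever.
We call the preceding part the forward leg.
On it, $\dot\xi_1=V>0$.

\emph{Forward leg.}
Consider a time interval of the forward leg on which $x\in P_k$ and $\sigma_k>\frac14$.
By \eqref{eq:nested}, the robot follows $X_k$, so $\eta_k$ is constant.
While $s_k\le0$, $|s_k|$ decreases.
While $s_k\ge0$, we have $s_k\le\rho_k(\eta_k)$, because $x\notin\Gamma_k$.
Therefore
\begin{equation}\label{eq:forward}
\sigma_k\text{ is nonincreasing on such an interval, and constant while }\xi_1\ge0 .
\end{equation}
The threshold that defines $P_k$ is nondecreasing along this leg, and $\sigma_k\ge\frac13$ on $\partial P_k$.
So the forward leg never leaves any $P_k$.

All fields $X_k$ equal $g_1$ where $\xi_1\le0$.
Suppose that the leg enters some $P_k$ at a point with $\xi_1\ge0$.
Then $\sigma_k\ge\frac13$ there, and by \eqref{eq:forward} this value is kept until the reversal.
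So the leg does not enter $P_{k+1}$.
It therefore consists of at most three smooth arcs: one with $\xi_1\le0$ and two with $\xi_1\ge0$.

\emph{Existence.}
We construct a trajectory from any nonzero point of the closure of $P_0$.
If the point lies in a closed funnel $\cG_j$, follow $VY_j$, which enters $\Gamma_j$ at once.
Otherwise let $k$ be the largest index such that the point lies in the closure of $P_k$.
Points of that closure with $s_k=1$ are limits of points of $\Gamma_k$, and so lie in $\cG_k$.
Hence $s_k<1$ and $\sigma_k\le(1+s_k)/2<1$.
Along $VX_k$, the level $\sigma_k$ is initially nonincreasing while $s_k$ increases, so the motion enters $P_k$ at once.

Follow it until it first meets a closed funnel or the closure of $P_{k+1}$, and repeat.
Each stage has positive duration, because only finitely many funnels come near a given nonzero point.
Infinitely many stages would force $k\to\infty$, hence convergence to the goal, which takes infinite time.

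\emph{Turning.}
On each of the at most four smooth arcs, $|w|\le2\theta$, $\operatorname{Var}w\le2\theta$ and $\operatorname{Var}\xi_1\le\lambda_0$.
Also $|x|\le C\lambda_0$ on $P_0$.
By \eqref{eq:turn}, the turning of each arc, the corners within the forward leg, and the deviations from $\pm h$ all become arbitrarily small when first $\theta$ and then $\lambda_0$ are small.
This gives the tolerance $\varepsilon$.

\emph{Length and convergence.}
Length is comparable to the variation of $\xi_1$.
The part with $\xi_1<0$ has length at most $C|\xi_1(x_0)|\le Cd(x_0)$.
Let $x_1$ be the first point with $\xi_1\ge0$, if there is one.
Then $d(x_1)\le Cd(x_0)$.
The rest of the forward leg stays in $P_{k(x_1)}$, so $\xi_1$ rises at most to $\lambda_{k(x_1)}\le Cd(x_1)$.
On the backward leg, $\xi_1$ decreases and stays positive.
Hence $L\le Cd(x_0)$.

The trajectory has finite length and speed $|\dot x|\asymp d$, so it converges to the goal.
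Its remaining length $\Lambda(t)$ satisfies $d(x(t))\le\Lambda(t)\le Cd(x(t))\le-C'\dot\Lambda(t)$.
The exponential estimate follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prediction}}\label{app:prediction}

\begin{proof}
\emph{Capsule.}
The interval \eqref{eq:interval} and the level $\sigma$ are continuous in $x$, and both shrink monotonically to zero along the motion.
Take $\kappa$ at least the constant in \eqref{eq:thin}.
Then the future trajectory is within Hausdorff distance $\kappa\sigma^2$ of the segment $\lambda I(x)h$.
All claims on $\M_{\mathrm C}$ follow, since $\sigma\asymp R$.

\emph{Ball.}
Choose $\kappa$ with $|x|\le d(x)\le\kappa V(x)$.
By Theorem~\ref{thm:main} and Theorem~\ref{thm:lower}(ii), we have $d(x)/(1+\pi+\varepsilon)\le R\le L\le Cd(x)$.
In view of Lemma~\ref{lem:scales}, it remains to prove that $V$ is nonincreasing along trajectories.
It suffices to show that each $\sigma_k$ is nonincreasing while $\frac14<\sigma_k<\frac13$.

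On the forward leg this is \eqref{eq:forward}.
In $\Gamma_k$, $\sigma_k=s_k$ decreases.
The funnels $\Gamma_j$ with $j>k$ lie in $\{\sigma_k<\frac14\}$.
The remaining case is a backward leg in a larger funnel $\Gamma_j$, with $j<k$.

Write this leg in the coordinates $(s,\eta)$ of scale $\lambda_k$.
It solves \eqref{eq:scaled} with $y(0)=0$ and with $|w|\le2\theta\beta$ for $s\le1$.
As $(\beta,\lambda_0)\to0$, its offset $\eta(s)$ therefore converges in $C^1$, uniformly in $j$, $k$ and the leg.
The limit $\eta_*(s)$ is the offset of the solution with $w=0$ and $\lambda=0$.
It is a polynomial independent of $\delta$, with $\eta_*(0)=0$ and first component $-\int_0^s\bar w_1$.
If $l\ge1$ is its order of vanishing at $0$, then
\[
|\eta_*(s)|\ge\theta s^2/4,\qquad s\eta_*'(s)=l\,\eta_*(s)+O(s|\eta_*(s)|).
\]

At a point with $\frac14<\sigma_k<\frac13$, we have $|\eta|\le C\delta$.
For small $(\beta,\lambda_0)$, it follows that
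\[
s\le C\sqrt\delta,\qquad |s\eta'-l\eta|\le C\delta^{3/2},
\]
with $C$ independent of $\delta$.
For small $\delta$ we get $s<\frac14$.
So the current level is $\rho_0:=\sigma_k=\rho_k(\eta)$, and $E_k(\rho_0,\eta)=1$.
Lemma~\ref{lem:funnel}(iv) now gives
\[
s\,\nabla_\eta E_k(\rho_0,\eta)\cdot\eta'\ \ge\ |\nabla_\eta E_k|\,(c\delta-C\delta^{3/2})>0 .
\]
Since $s$ decreases along the leg, $E_k(\rho_0,\eta)$ drops below $1$ immediately afterward.
Hence $\sigma_k$ drops below $\rho_0$.
A continuous function with this property at every point of an interval is decreasing on it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We may assume $\Theta<\infty$.
Let $\tau$ be the unit tangent as a function of arc length.
After its jumps are filled by great-circle arcs, it traces a spherical curve of length $\Theta$.
Let $v$ be the midpoint of this curve, so that $\angle(\tau,v)\le\Theta/2$ everywhere.

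(i) If $\Theta<\pi$, then $|x|\ge\int\tau\cdot v\ge L\cos(\Theta/2)$.
The component of $\tau$ orthogonal to $\Delta(0)$ has norm at most $CR$.
Since $x$ is lateral, $|x|\le CRL$.
Hence $\cos(\Theta/2)\le CR$, which gives (i).

(ii) Integration by parts, as in \cite{chakerian}, gives
\[
L=\int\tau\cdot\mathrm{d}x=-\tau(0)\cdot x(0)-\int x\cdot\mathrm{d}\tau\le R+R\,\Theta .
\]
At a lateral state near the goal, $|\xi_i|\ge c|x|$ for some $i>m$.
As $\nu_i\ge2$, (P1) gives $d(x)\ge c|x|^{1/2}$.

(iii) Suppose that $L\le Cd(x)$ along a subsequence.
Then $L\to0$, and $|x|/L\to0$ by (ii).
Parametrize each path on $[0,1]$ with speed $L$, starting from the goal.
By Helly's selection theorem, the unit tangents converge in $L^1$ along a further subsequence.
The limit $\tau$ has integral zero and angular variation at most $\pi$.

For its midpoint $v$, we have $\tau\cdot v\ge0$, hence $\tau\cdot v=0$ almost everywhere.
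Only the two ends of the spherical curve can be at an angle $\pi/2$ from $v$.
So $\tau$ takes one value and then another.
Since its integral is zero, the two values are opposite and the switch occurs at $\frac12$.

At scale $\lambda=L$, the paths are driven by the fields $g_i^L$, with the inputs $\mathrm{d}\xi_i(\tau)$ for $i\le m$.
These inputs converge in $L^1$ to a constant followed, for equal time, by its negative.
Under the limit input, the system $g_i^0$ returns to $0$.
So $D_{1/L}\xi(x)\to0$ by (P2), and $d(x)/L\to0$ by (P1).
This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}\label{app:periodic}

\begin{proof}
Normalize the period to $1$.
Let $\Psi$ be the period map and $\ell$ a Lipschitz constant of the closed loop.
An asymptotically stable fixed point of a continuous map of $\R^n$ has index one \cite{kz}.
That is, $x-\Psi(x)$ has degree one on small spheres about $0$.
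It therefore takes every direction on the sphere of radius $r$.
Choose $x_0$ on this sphere such that the displacement $v=\Psi(x_0)-x_0$ is nonzero and orthogonal to $\Delta(0)$.

During the first period, $|x(t)|\le Cr$ and $|\dot x(t)|\le Cr$.
Let $a=\max_{0\le t\le1}|x(t)-x_0|>0$, attained at $t_*$.
Let $\Pi$ be the orthogonal projection onto $\Delta(x_0)^\perp$.
Since $\dot x(t)\in\Delta(x(t))$, we have $|\Pi\dot x(t)|\le Ca|\dot x(t)|\le Car$.
For small $r$, also $|\Pi v|\ge|v|/2$.
Hence $|v|\le Car$, so the first period is an almost closed loop.

By stability, the trajectory stays where the Lipschitz bound holds.
Both $x(t)$ and $x(t+1)$ solve the closed loop, so $|x(t+1)-x(t)|\le e^{\ell t}|v|$.
Thus, for $t\in[0,1]$ and integers $0\le k\le c\log(1/r)$, with $c$ and $r$ small,
\[
|x(t+k)-x(t)|\le Ck\,e^{\ell k}ar\le a/10 .
\]
The points $x(0),x(t_*),x(1),x(1+t_*),\dots$ therefore alternate between two balls of radius $a/10$ whose centers are a distance $a$ apart.
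Each exterior angle of this inscribed polygon is at least $\pi-2\arcsin(1/5)>2$.
Summing these angles proves the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:safe}}\label{app:safe}

\begin{proof}
We follow the patch construction of \cite{patchy}.
Let $Z$ be a nonzero constant multiple of some $f_i$.
Let $\psi:[0,1]\times\{v\in\R^{n-1}:|v|\le2\}\to\F$ be an embedding with $\partial_t\psi=Z\circ\psi$.
We call $\psi(\{0<t<1,\ |v|<1+t\})$ a \emph{tube}, and $\psi(\{t=1\})$ its \emph{cap}.
From any point of the closure of the tube outside the cap, $Z$ enters the tube at once.
It leaves only through the cap, within unit time.

By the Chow--Rashevskii theorem \cite{jean}, each point of $K$ is joined to the goal in $\F$ by finitely many integral arcs of the $\pm f_i$.
After subdivision, each arc is embedded.
Working backward from the goal, extend each arc slightly past its starting point.
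Surround it by a tube so thin that its cap lies in the previously constructed tube, or in $P_0$ for the first tube.
By compactness, we obtain $U_0=P_0$ and tubes $U_1,\dots,U_N$ that cover $K$, with the cap of each $U_i$ inside $U_0\cup\dots\cup U_{i-1}$.
On $U=\bigcup_iU_i$, use the field of the set of lowest index that contains $x$, with \eqref{eq:multi} on $U_0$.

By induction on $i$, each union $U_0\cup\dots\cup U_i$ is forward invariant.
Indeed, a trajectory in $U_i$ follows the field of $U_i$ until it enters the preceding union, which it does within unit time.
So every trajectory enters $P_0$ after at most $N$ smooth arcs of bounded length and curvature.
Theorem~\ref{thm:main} then gives convergence and the turning bound.
It also gives the length bound, because $d$ is bounded below by a positive constant outside $P_0$.

For existence, take the lowest $i$ such that the current point lies in the closure of $U_i$.
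If $i\ge1$, the point is not on the cap of $U_i$.
Follow the field of $U_i$ until the closure of a set of lower index is reached, and repeat.
If $i=0$, use the trajectory constructed in Appendix~\ref{app:main}.
\end{proof}

\end{document}
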